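# Lower bounds for the primal space of discontinuous Galerkin IETI-DP methods with T-junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP) solvers for discontinuous Galerkin discretizations of a diffusion problem on multi-patch domains with T-junctions. Schneckenleitner and Takacs obtained a coefficient-robust condition number bound by using fat vertices. For spline degree $p$, these generically add $p$ primal degrees of freedom per T-junction to the vertex values. We ask whether fewer suffice if the primal functionals and the patch-local scaling matrices may be chosen freely.

For fixed $p$, sufficiently fine grids, and junctions of three patches without small cut elements, the answer is given by an explicit number $\omega$ formed from the three coefficients and the three grid sizes. If even one primal degree of freedom is saved, the largest eigenvalue of the preconditioned system is at least $c\,\omega$. With the vertex values alone and a suitable scaling, it is at most $C\omega(1+\log(H/h))^2$. Since $\omega$ can be of order $H/h$, fat vertices have minimal size in the worst case. On extruded three-dimensional domains, the same argument excludes robust primal spaces of bounded dimension.

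We also give an example with $\omega=1$ and splines of maximum smoothness in which $o(p)$ primal degrees of freedom lead to exponential growth in $p$. This happens for the standard scaling with a constant coefficient, and for every patch-local scaling if the coefficient jump is large enough.

## 1 Introduction

In Isogeometric Analysis (IgA), [10], a partial differential equation is discretized with the splines that describe the computational domain. Realistic domains consist of many patches. If their grids do not match, the patches can be coupled by the symmetric interior penalty discontinuous Galerkin (SIPG) method, [1]. The resulting linear system can be solved by FETI-DP, [8], whose isogeometric version is called IETI-DP, [11]. Its application to discontinuous Galerkin (dG) discretizations rests on the artificial interfaces of [7], see also [9, 16].

Schneckenleitner and Takacs [17, 18] extended these solvers to T-junctions, which arise at sliding interfaces. At a T-junction, one patch continues past the junction, and generically $p+1$ of its basis functions are non-zero there. All of them are made primal, which gives a *fat vertex*. It is proved in [18] that the condition number is then at most

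$$
C\,p\,\Lambda^2,\qquad \Lambda:=1+\log p+\max_k\log\frac{H_k}{h_k},\tag{1}
$$

where $H_k$ and $h_k$ are the patch and grid sizes. The constant depends neither on coefficient jumps nor on the ratios of neighboring grid sizes.

The primal problem is the only global part of the solver, so one would like to use thinner vertices. Related settings suggest that this might be possible. For conforming couplings with nested trace spaces, Takacs and Tyoler [20] need only the function values at the T-junctions. Their bound may depend on coefficient jumps, but they report that a deluxe-type preconditioner restores robustness. For splines that are smooth across subdomain boundaries, the fat vertices of [2] were reduced considerably in [3] by deluxe scaling, [5], and adaptively chosen constraints.

We show that no patch-local scaling permits such a reduction in general for the method of [18], and we identify the junctions where it is possible. Let $\Omega^{(1)}$ be the continuing patch, let $\Omega^{(2)}$ and $\Omega^{(3)}$ be its neighbors, and let $\alpha_k$ be the diffusion coefficients. The relevant number is

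$$
\omega=\max\{\alpha_1,\alpha_2,\alpha_3\}\,
\min\left\{\frac1{\alpha_1},\ \frac{\max\{1,h_1/h_3\}}{\alpha_2},\ \frac{\max\{1,h_1/h_2\}}{\alpha_3}\right\}.
$$

The first three results hold for sufficiently fine grids and for junctions of three patches without small cut elements. Their constants depend on $p$.

- With fewer primal degrees of freedom than the fat vertex has, vertex values not counted, the largest eigenvalue is at least $c\,\omega$. This holds for all primal functionals and all patch-local scalings (Theorem 4.1).
- The vertex values alone give the bound $C\omega\Lambda^2$ with an explicit scaling (Theorem 4.2). So the lower bound is sharp up to the logarithmic factor.
- On an extruded domain with nested axial grids, the number of primal degrees of freedom required to avoid the bound $c\,\omega$ is multiplied by the dimension of the axial spline space (Theorem 4.3).

The fourth result concerns large $p$. On a three-patch domain with splines of maximum smoothness, sufficiently fine grids and $\omega=1$, a coefficient-robust bound that is polynomial in $p$ still requires a primal space whose dimension is proportional to $p$ (Theorem 4.4).

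The lower bounds are stated for the largest eigenvalue, which is the quantity estimated in (1). For coefficient scaling and deluxe scaling, they carry over to the condition number under a mild condition and up to a factor $Cp$ (Lemma 4.5).

Grid size ratios have entered upper bounds before. The analysis in [6] assumes a relation between coefficients and grid sizes across each interface. In [16], the bound for edge averages contains such a ratio, and experiments confirm its effect. For a fixed scaling, the best primal constraints are characterized by eigenvalue problems, see [14, 15]. We are not aware of earlier lower bounds at T-junctions that hold for all primal functionals and all local scalings simultaneously.

Sections 2 and 3 fix the model problem and its discretization. Section 4 describes the class of solvers and states the results, and Section 5 draws conclusions. All proofs are in the Appendix.

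## 2 The model problem

We adopt the setting of [18]. Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain, divided into non-overlapping patches $\Omega^{(k)}=G_k((0,1)^2)$, $k=1,\dots,K$, with diameters $H_k$. The maps $G_k$ are $C^1$ on the closed square and satisfy

$$
C_1^{-1}H_k|\xi-\xi'|\le|G_k(\xi)-G_k(\xi')|\le C_1H_k|\xi-\xi'|.
$$

At most $C_2$ patches meet at any vertex. We write $\ell\in\mathcal N_\Gamma(k)$ if $\ell\neq k$ and $\Gamma^{(k,\ell)}=\partial\Omega^{(k)}\cap\partial\Omega^{(\ell)}$ has positive length. Each such interface is an arc of length at least $C_3H_k$ that lies in one side of each of the two patches. In particular, the number of vertices on a patch is bounded. The boundary $\partial\Omega$ is a union of whole sides.

For $f\in L_2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with $-\operatorname{div}(\alpha\nabla u)=f$, where $\alpha$ takes a constant value $\alpha_k>0$ on $\Omega^{(k)}$.

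## 3 The discretization and its T-junctions

Let $V^{(k)}$ be a mapped tensor-product space of continuous splines of degree $p\ge1$ with open knot vectors, from which the B-splines that are non-zero on $\partial\Omega$ are removed. All non-empty knot spans have lengths between $\widehat h_k/C_4$ and $\widehat h_k$, where $\widehat h_k$ is the largest one. We put $h_k=\widehat h_kH_k$ and $V=\prod_kV^{(k)}$.

With $\sigma_{k\ell}=\delta p^2/\min\{h_k,h_\ell\}$, define the quadratic forms

$$
\begin{aligned}
d_e^{(k)}(v)&=\alpha_k|v^{(k)}|^2_{H^1(\Omega^{(k)})}+\alpha_k\sum_{\ell\in\mathcal N_\Gamma(k)}\sigma_{k\ell}\|v^{(\ell)}-v^{(k)}\|^2_{L_2(\Gamma^{(k,\ell)})},\\
a_e^{(k)}(v)&=d_e^{(k)}(v)+\alpha_k\sum_{\ell\in\mathcal N_\Gamma(k)}\int_{\Gamma^{(k,\ell)}}\frac{\partial v^{(k)}}{\partial n_k}\,(v^{(\ell)}-v^{(k)})\,\mathrm ds .
\end{aligned}
$$

The SIPG energy is $\sum_ka_e^{(k)}$. We fix $\delta\ge1$ so large that

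$$
\tfrac12\,d_e^{(k)}\le a_e^{(k)}\le\tfrac32\,d_e^{(k)}.\tag{2}
$$

By the inverse trace inequality, the required size of $\delta$ depends only on $C_1$ and $C_4$, cf. [16, Lemma 4.2].

Consider a point $\mathbf x\in\Omega$ where exactly three patches meet. Suppose it lies inside a side of one patch and is a corner of the other two. When discussing such a point, we label the first patch $1$ and the others $2$ and $3$. For $j=2,3$, let $e_j\subset\Gamma^{(1,j)}$ be the arc from $\mathbf x$ to the next grid point of $\Omega^{(1)}$ different from $\mathbf x$. For a fixed $\theta>0$, we call $\mathbf x$ a **simple T-junction** if

$$
|e_2|\ge\theta h_1\quad\text{and}\quad|e_3|\ge\theta h_1 .
$$

Let $\varphi_0,\dots,\varphi_{s_{\mathbf x}}$ be the basis functions of $V^{(1)}$ that are non-zero at $\mathbf x$. We call them the *vertex functions*. If $\mathbf x$ is not a grid point of $\Omega^{(1)}$, then $s_{\mathbf x}=p$. Otherwise, $s_{\mathbf x}$ is the order of smoothness at that knot. We define

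$$
\mu_1=1,\qquad\mu_2=\max\{1,h_1/h_3\},\qquad\mu_3=\max\{1,h_1/h_2\},
$$

$$
\alpha_{\mathbf x}=\max_{k=1,2,3}\alpha_k,\qquad\omega_k=\mu_k\,\frac{\alpha_{\mathbf x}}{\alpha_k},\qquad\omega_{\mathbf x}=\min_{k=1,2,3}\omega_k\ge1 .
$$

Around the simple T-junctions, we fix disjoint discs $D_{\mathbf x}\subset\Omega$. Each disc contains no other vertex in its closure and meets only those sides of patches that contain $\mathbf x$. The grids are called *sufficiently fine* if all $h_k$ are below a small multiple of the radii, where the multiple depends only on $p$ and $C_1$. This ensures that the local constructions in the Appendix stay inside the discs.

## 4 The dG IETI-DP solvers

### 4.1 Local subspaces

The forms $a_e^{(k)}$ and $d_e^{(k)}$ involve only $v^{(k)}$ and the traces of the neighbors. They are therefore defined on

$$
V_e^{(k)}=V^{(k)}\times\prod_{\ell\in\mathcal N_\Gamma(k)}V^{(\ell)}|_{\Gamma^{(k,\ell)}} .
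$$

The additional factors are the artificial interfaces. Eliminating the interior basis functions gives a skeleton space $W_e^{(k)}$ and the Schur complement $S^{(k)}$ of $a_e^{(k)}$. For $w=(w_1,\dots,w_K)\in W:=\prod_kW_e^{(k)}$, we write $\|w\|_S^2=\sum_k\|w_k\|^2_{S^{(k)}}$.

Let $U=\prod_kV^{(k)}|_{\partial\Omega^{(k)}}$ be the assembled skeleton space. We use the same symbol for a function in $V$ and for its trace in $U$. Patch $k$ **holds** a basis function of $U$ if $W_e^{(k)}$ contains a copy of it. Let $R_k:U\to W_e^{(k)}$ be the Boolean restriction, and put

$$
Rv=(R_1v,\dots,R_Kv),\qquad I_kv=(0,\dots,0,R_kv,0,\dots,0).
$$

From (2), we get for $v\in V$, $y\in U$ and $\ell\in\mathcal N_\Gamma(k)$ that

$$
\|I_kv\|_S^2\le\tfrac32\,d_e^{(k)}(v),\qquad
\|Ry\|_S^2\ge\tfrac12(\alpha_k+\alpha_\ell)\,\sigma_{k\ell}\|y^{(k)}-y^{(\ell)}\|^2_{L_2(\Gamma^{(k,\ell)})}.\tag{3}
$$

### 4.2 Primal degrees of freedom

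A primal degree of freedom is any linear functional $\pi_i$ on $U$, together with a set of patches, each of which holds all the basis functions that $\pi_i$ involves. Let $\pi=(\pi_1,\dots,\pi_{n_\Pi})$. The space $\widetilde W\subset W$ consists of those $w$ for which each $\pi_i$ takes the same value on all its patches. We assume that $S$ is positive definite on $\widetilde W$ and that $\widetilde W\ne RU$.

This definition covers vertex values, edge moments and adaptive constraints. Our lower bounds use only the property

$$
\pi(v)=0\quad\Longrightarrow\quad I_kv\in\widetilde W\ \text{ for all }k.\tag{4}
$$

For *fat vertices*, the primal degrees of freedom are the coefficients of all basis functions that are non-zero at a vertex. We call a simple T-junction *thin* if the coefficients of $\varphi_0,\dots,\varphi_{s_{\mathbf x}}$ are replaced by the single value $v^{(1)}(\mathbf x)$, shared by the three patches.

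Let $\mathcal T$ be a non-empty set of simple T-junctions. Consider those $v\in U$ that are supported in the discs $D_{\mathbf x}$, $\mathbf x\in\mathcal T$, and whose three values at each $\mathbf x\in\mathcal T$ vanish. We denote the rank of $\pi$ on this space by $m(\mathcal T)$. Thus $m(\mathcal T)\le n_\Pi$ counts the primal degrees of freedom that act near $\mathcal T$, with vertex values excluded. Fat vertices have $m(\mathcal T)=\sum_{\mathbf x\in\mathcal T}s_{\mathbf x}$, and thin vertices have $m(\mathcal T)=0$.

### 4.3 Scaling matrices and the IETI system

A **local scaling** is a family of matrices $\Theta^{(k)}$ on $W_e^{(k)}$ such that

$$
Ew:=\sum_kR_k^\top\Theta^{(k)}w_k\qquad\text{satisfies}\qquad ER=\mathrm{Id}.
$$

Equivalently, $E$ is a left inverse of $R$ in which the data of a patch influence only the basis functions held by that patch. The matrices may be dense, non-symmetric and indefinite, and they may depend on all data of the problem.

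Two examples are standard. *Coefficient scaling*, used in [18], averages the copies of each basis function with weights proportional to $\alpha_k$. *Deluxe scaling* groups the basis functions according to the patches that hold them. If $w$ involves only one group, then $Ew$ minimizes $\|w-Ru\|_S$ over all $u$ in the span of that group.

Let $B$ be a jump matrix with kernel $RU$. The operator $P=\mathrm{Id}-RE$ vanishes on $RU$, so $P=B_D^\top B$ for some matrix $B_D$. Let $\widetilde S$ be the restriction of $S$ to $\widetilde W$. The IETI-DP matrix and the scaled Dirichlet preconditioner are

$$
F=B\widetilde S^{-1}B^\top,\qquad M_{\mathrm{sD}}=B_DSB_D^\top,
$$

both considered on $B\widetilde W$. At $Bw$, the quadratic forms of $M_{\mathrm{sD}}$ and $F^{-1}$ are the numerator and the denominator of

$$
\frac{\|Pw\|_S^2}{\min_{u\in U}\|w-Ru\|_S^2},\qquad w\in\widetilde W\setminus RU.\tag{5}
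$$

Hence the extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ of $M_{\mathrm{sD}}F$ are the extreme values of (5), cf. [13]. In particular, $\lambda_{\min}\ge1$ and

$$
\lambda_{\max}=\sup_{0\neq w\in\widetilde W}\frac{\|Pw\|_S^2}{\|w\|_S^2},\qquad
\|REw\|_S^2\le4\lambda_{\max}\|w\|_S^2\quad\text{for }w\in\widetilde W.\tag{6}
$$

The estimate proved in the Appendix of [18] reads as follows. For fat vertices and coefficient scaling,

$$
\|Pw\|_S^2\le C\,p\,\Lambda^2\,\|w\|_S^2\qquad\text{for all }w\in\widetilde W,\tag{7}
$$

where $C$ depends only on $C_1,\dots,C_4$. We use (7) only for Theorem 4.2.

### 4.4 Condition number estimates

In Theorems 4.1–4.3, the grids are sufficiently fine, and the constants $c,C>0$ depend only on $C_1,\dots,C_4$, $p$, $\delta$ and $\theta$.

**Theorem 4.1.** *Let $\mathcal T$ be a set of simple T-junctions, and suppose that $m(\mathcal T)<\sum_{\mathbf x\in\mathcal T}s_{\mathbf x}$. Then every local scaling gives*

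$$
\lambda_{\max}\ge c\,\min_{\mathbf x\in\mathcal T}\omega_{\mathbf x}.
$$

*If $\alpha$ is constant and coefficient scaling is used, then $\omega_{\mathbf x}$ may be replaced by $h_1/\min\{h_2,h_3\}$.*

**Theorem 4.2.** *Let the simple T-junctions in $\mathcal T$ be thin, and let all other vertices be fat. Then $S$ is positive definite on $\widetilde W$, and there is a local scaling with*

$$
\kappa(M_{\mathrm{sD}}F)\le\lambda_{\max}\le C\,\Lambda^2\max_{\mathbf x\in\mathcal T}\omega_{\mathbf x}.
$$

For example, if $\alpha_1\le\alpha_2=\alpha_3$ and $h_1\ge h_2=h_3$, then

$$
\omega_{\mathbf x}=\min\{\alpha_2/\alpha_1,\ h_1/h_2\}.
$$

For a large jump and fixed $h_1$, removing one primal degree of freedom thus turns the logarithmic growth in (1) into at least linear growth in $H_2/h_2$. On the other hand, $\omega_{\mathbf x}=1$ whenever the continuing patch has the largest coefficient or the finest grid. Such junctions can be made thin.

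Next, we consider the domain $\Omega\times(0,1)$ with the patches $\Omega^{(k)}\times(0,1)$ and the spaces $V^{(k)}\otimes Y^{(k)}$. Here, $Y^{(k)}\subset H_0^1(0,1)$ is a spline space of degree $p$ whose knot spans have lengths between $h_k/C_4$ and $h_k$. The forms and the solvers are defined as before, and $\delta$ is such that (2) holds.

**Theorem 4.3.** *Let $\mathbf x$ be a simple T-junction of the cross section, and let $Y^{(1)}\subset Y^{(2)}\cap Y^{(3)}$. If $n_\Pi<s_{\mathbf x}\dim Y^{(1)}$, then every local scaling gives $\lambda_{\max}\ge c\,\omega_{\mathbf x}$.*

For instance, take $s_{\mathbf x}\ge1$, $\alpha_2=\alpha_3=1$ and $\alpha_1=h^{1/2}$. Let $h_2$ and $h_3$ be of order $h$, and let $h_1$ be of order $h^{1/2}$. Then $\max\{n_\Pi,\lambda_{\max}\}\ge c\,h^{-1/2}$. So (7) has no three-dimensional analogue with a local scaling and a primal space of bounded, or even polylogarithmic, dimension.

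The last theorem addresses the spline degree. Consider the planar patches

$$
\Omega^{(1)}=(-1,1)\times(0,2),\qquad\Omega^{(2)}=(-1,0)^2,\qquad\Omega^{(3)}=(0,1)\times(-1,0).
$$

They carry uniform grids with $2N+1$, $N$ and $N$ elements per direction, and splines of smoothness $C^{p-1}$. Let $\alpha_1\le\alpha_2=\alpha_3=1$. The grid sizes are almost equal, the junction bisects an element edge, and $\omega_{\mathbf x}=1$. The fat vertex has $n_\Pi=p+3$.

**Theorem 4.4.** *There are absolute constants $\gamma>0$ and $N_0\in\mathbb N$ such that the following holds in this example. If $N\ge N_0(p+1)$ and $n_\Pi\le\gamma p$, then every local scaling gives*

$$
\lambda_{\max}\ge c\,p^{-4}\min\{\alpha_1^{-1},\,e^{\gamma p}\}.
$$

*For $\alpha_1=1$ and coefficient scaling, the same assumptions give $\lambda_{\max}\ge c\,p^{-4}e^{\gamma p}$. In both cases, $c>0$ depends only on $\delta$.*

In particular, the constant in Theorem 4.2 must grow at least exponentially in $p$, whichever local scaling is chosen.

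To pass from $\lambda_{\max}$ to the condition number, it suffices that one interface is treated in a standard way.

**Lemma 4.5.** *Suppose that, for one interface $\Gamma^{(k,\ell)}$, the operator $E$ acts as coefficient scaling or deluxe scaling on the basis functions held by exactly $k$ and $\ell$. Suppose also that some non-zero combination $z\in V^{(\ell)}$ of these functions satisfies $\pi(z)=0$. Then $\lambda_{\min}\le Cp$, where $C$ depends only on $C_1$ and $C_4$. Hence $\kappa(M_{\mathrm{sD}}F)\ge\lambda_{\max}/(Cp)$.*

Such a function $z$ exists whenever the basis functions of $V^{(\ell)}$ in question outnumber the primal functionals acting on them. In Theorem 4.4, this is always true on $\Gamma^{(2,3)}$.

## 5 Conclusions

For fixed spline degree and local scalings, we have determined the cost of thinning a simple T-junction up to the factor $\Lambda^2$. Where $\omega_{\mathbf x}$ is large, none of the additional primal degrees of freedom of [18] can be saved. Where it is moderate, the vertex values suffice. For large degrees, a number of constraints proportional to $p$ can be necessary even if $\omega_{\mathbf x}=1$.

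These results concern eigenvalues and do not by themselves bound iteration counts from below. Theorem 4.4 is asymptotic, since our proof gives a very small $\gamma$ and a very large $N_0$. Locality of the scaling is essential: the global energy projection onto $RU$ gives $\lambda_{\max}=1$ for any primal space. A robust bound with smaller primal spaces therefore requires an averaging operator through which a patch can change basis functions that it does not hold.

## Appendix

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $C_1,\dots,C_4$, $p$, $\delta$ and $\theta$. This notation is used up to the proof of Theorem 4.3.

Fix a simple T-junction $\mathbf x$. For $b\in\mathbb R^{s_{\mathbf x}+1}$, define

$$
z_b=\sum_ib_i\varphi_i\in V^{(1)},\qquad|b|=\max_i|b_i|,\qquad|b|_*=\min_{t\in\mathbb R}\max_i|b_i-t|.
$$

The space $Z_{\mathbf x}=\{b:z_b(\mathbf x)=0\}$ has dimension $s_{\mathbf x}$. Since $z_b(\mathbf x)$ is a convex combination of the $b_i$, we have

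$$
|b|\le2|b|_*\qquad\text{for }b\in Z_{\mathbf x}.\tag{8}
$$

The function $z_b$ is bounded by $|b|$, has Lipschitz constant $\lesssim|b|/h_1$, and has a support of diameter $\lesssim h_1$. Therefore

$$
h_1^{-2}\|z_b\|^2_{L_2(\Omega^{(1)})}+|z_b|^2_{H^1(\Omega^{(1)})}+h_1^{-1}\|z_b\|^2_{L_2(\partial\Omega^{(1)})}\lesssim|b|^2.\tag{9}
$$

For a function $v$ in $U$, or in the local space of one of the three patches, $b(v)$ denotes the vector of its coefficients of $\varphi_0,\dots,\varphi_{s_{\mathbf x}}$. The first lemma shows that each of the three local energies controls this vector up to constants.

**Lemma A.1.** *Let $e$ be a subarc of $e_2$ or $e_3$ of length at least $\theta h_1/2$. Then every spline $g$ on the side of $\Omega^{(1)}$ that contains $\mathbf x$ satisfies*

$$
|b(g)|^2\lesssim h_1^{-1}\|g\|^2_{L_2(e)}.\tag{10}
$$

*Moreover, for $k=1,2,3$ and $v\in V_e^{(k)}$,*

$$
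\alpha_k|b(v)|_*^2\lesssim d_e^{(k)}(v).\tag{11}
$$

*Proof.* The arc $e$ lies in one element edge and in the support of every vertex function. We work on the parameter domain. By the de Boor–Fix formula [4, Chapter IX], each entry of $b(g)$ is a linear combination of the derivatives of orders $i=0,\dots,p$ of $g$ at an interior point of $e$. The weights have size $\lesssim\widehat h_1^{\,i}$. The inverse inequalities for polynomials on $e$ give (10).

Suppose that $e_j\subset\partial\Omega^{(k)}$. We apply the trace and Poincaré inequalities on the square in the parameter domain that has the pre-image of $e_j$ as a side. This yields a constant $t$ with

$$
\|v^{(k)}-t\|^2_{L_2(e_j)}\lesssim h_1|v^{(k)}|^2_{H^1(\Omega^{(k)})}.
$$

Let $g$ be the component of $v$ that belongs to $V^{(1)}$. By the partition of unity, subtracting $t$ from $g$ subtracts $t$ from each coefficient. So (10) gives

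$$
|b(v)|_*^2\lesssim h_1^{-1}\|g-v^{(k)}\|^2_{L_2(e_j)}+|v^{(k)}|^2_{H^1(\Omega^{(k)})}.
$$

For $k=1$, the first term vanishes. For $k=j$, we use $h_1^{-1}\le\sigma_{1j}$. ∎

Next, we continue $z_b$ into the neighboring patches.

**Lemma A.2.** *For $j=2,3$, there is a linear map $L_j:Z_{\mathbf x}\to V^{(j)}$ such that $L_jb$ is supported in $D_{\mathbf x}$, vanishes on $\partial\Omega^{(j)}\setminus\Gamma^{(1,j)}$ and at $\mathbf x$, and satisfies*

$$
h_1^{-2}\|L_jb\|^2_{L_2(\Omega^{(j)})}+|L_jb|^2_{H^1(\Omega^{(j)})}+\sigma_{1j}\|L_jb-z_b\|^2_{L_2(\Gamma^{(1,j)})}\lesssim|b|^2.
$$

*Proof.* If $h_j\ge h_1$, then $\sigma_{1j}\lesssim h_1^{-1}$, and (9) shows that $L_j=0$ will do.

Let $h_j<h_1$. We scale the parameter domain of $\Omega^{(j)}$ by $H_j$ and choose coordinates $(s,t)$ with $\mathbf x=(0,0)$ and $\Gamma^{(1,j)}\subset\{t=0\}$. Let $g(s)$ be the restriction of $z_b$ to $\Gamma^{(1,j)}$, extended by zero along that side, and put

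$$
\psi(s,t)=g(s)\max\{0,1-t/h_1\}.
$$

This function is bounded by $|b|$, has Lipschitz constant $\lesssim|b|/h_1$, and is supported within a distance $\lesssim h_1$ of $\mathbf x$. Since $g(0)=0$, it vanishes on the other three sides.

Let $L_jb$ be the Schoenberg approximation of $\psi$, that is, the spline whose coefficients are the values of $\psi$ at the Greville points. It vanishes on the same three sides. Since B-splines form a local, non-negative partition of unity,

$$
\|L_jb\|_{L_\infty}\le|b|,\qquad\|L_jb-\psi\|_{L_\infty}\lesssim|b|\,h_j/h_1,
$$

and the support again has diameter $\lesssim h_1$. The B-spline coefficients of the partial derivatives of $L_jb$ are difference quotients of $\psi$ at neighboring Greville points. Hence $\|\nabla L_jb\|_{L_\infty}\lesssim|b|/h_1$. This bounds the first two terms. The third term is $\lesssim h_j^{-1}h_1(h_j/h_1)^2|b|^2\le|b|^2$. ∎

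For $b\in Z_{\mathbf x}$, let $v_b\in V$ have the components $z_b$, $L_2b$ and $L_3b$ on the three patches, and let it vanish elsewhere. It has no jump across $\Gamma^{(2,3)}$. So (9) and Lemma A.2 give

$$
d_e^{(k)}(v_b)+\alpha_kh_1^{-2}\|v_b^{(k)}\|^2_{L_2(\Omega^{(k)})}\lesssim\alpha_k|b|^2\qquad\text{for all }k.\tag{12}
$$

**Proof of Theorem 4.1.** The scaling has to distribute the coefficients of the vertex functions among three patches. We show that the share of patch $k$ is at most of order $(\lambda_{\max}/\omega_k)^{1/2}$.

The functions $v=\sum_{\mathbf x\in\mathcal T}v_{b_{\mathbf x}}$ with $b_{\mathbf x}\in Z_{\mathbf x}$ form a space of dimension $\sum_{\mathbf x}s_{\mathbf x}>m(\mathcal T)$. They are supported in the discs and vanish at the junctions. Hence one of them satisfies $v\ne0$ and $\pi(v)=0$. We fix a junction $\mathbf x$ at which $|b_{\mathbf x}|$ is largest and normalize so that $|b_{\mathbf x}|=1$. Each patch meets boundedly many junctions, so (3), (12) and Lemma A.2 give

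$$
\|I_kv\|_S^2\lesssim\alpha_k,\qquad\sigma_{1j}\|v^{(1)}-v^{(j)}\|^2_{L_2(e_j)}\lesssim1 .\tag{13}
$$

Put $y_k=EI_kv$, so that $v=\sum_ky_k$. By (4), (6) and (13),

$$
\|Ry_k\|_S^2\lesssim\lambda_{\max}\,\alpha_k.\tag{14}
$$

Since the scaling is local, $y_k$ involves only basis functions held by patch $k$. Basis functions that are non-zero on $e_2\cup e_3$ are held only by the three patches at $\mathbf x$. Therefore $v=y_1+y_2+y_3$ on $e_2\cup e_3$, and

$$
b_{\mathbf x}=b(y_1)+b(y_2)+b(y_3).\tag{15}
$$

We claim that

$$
|b(y_k)|_*^2\lesssim\lambda_{\max}/\omega_k\qquad\text{for }k=1,2,3.\tag{16}
$$

Apply (11) on the patch with the largest coefficient to the extension of $y_k$ of minimal energy. With (2) and (14), we obtain

$$
|b(y_k)|_*^2\lesssim\lambda_{\max}\,\alpha_k/\alpha_{\mathbf x}.
$$

This proves (16) for $k=1$. It also proves (16) for $k=2$ if $h_3\ge\theta h_1/(2C_1)$, because then $\mu_2\lesssim1$.

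Now let $h_3<\theta h_1/(2C_1)$, and write $[y]=y^{(1)}-y^{(3)}$ on $e_3$. From (3) and (14), we have

$$
\sigma_{13}\|[y_k]\|^2_{L_2(e_3)}\lesssim\lambda_{\max}\frac{\alpha_k}{\alpha_1+\alpha_3}\qquad\text{for }k=1,2,3.
$$

The case $k=2$ bounds $[y_2]$ directly. The cases $k=1,3$, together with (13) and $[y_2]=[v]-[y_1]-[y_3]$, give the second bound $\sigma_{13}\|[y_2]\|^2_{L_2(e_3)}\lesssim\lambda_{\max}$. Taking the smaller one, we get

$$
\sigma_{13}\|[y_2]\|^2_{L_2(e_3)}\lesssim\lambda_{\max}\frac{\alpha_2}{\max\{\alpha_2,\alpha_1+\alpha_3\}}\le\lambda_{\max}\frac{\alpha_2}{\alpha_{\mathbf x}}.
$$

Among the basis functions of $V^{(3)}$ that are non-zero on $e_3$, patch $2$ holds only the corner function at $\mathbf x$. Its support on $e_3$ has length at most $C_1h_3<|e_3|/2$. Consequently, $[y_2]=y_2^{(1)}$ on the half of $e_3$ remote from $\mathbf x$. Using (10) on this half, we conclude that

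$$
|b(y_2)|^2\lesssim\frac{\lambda_{\max}}{h_1\sigma_{13}}\,\frac{\alpha_2}{\alpha_{\mathbf x}}\lesssim\frac{\lambda_{\max}}{\omega_2}.
$$

The case $k=3$ is symmetric, so (16) is proved. Now (8), (15) and (16) give

$$
\tfrac12\le|b_{\mathbf x}|_*\lesssim(\lambda_{\max}/\omega_{\mathbf x})^{1/2},
$$

which is the first assertion.

For constant $\alpha$ and coefficient scaling, we have $b(y_k)=b_{\mathbf x}/3$ for $k=1,2,3$. Then (16) gives $\lambda_{\max}\gtrsim\max_k\omega_k\ge h_1/\min\{h_2,h_3\}$. ∎

**Proof of Theorem 4.2.** We first correct $w$ so that it satisfies the fat vertex constraints, and then apply coefficient scaling. Extend $L_j$ linearly to $\mathbb R^{s_{\mathbf x}+1}$ by setting $L_j(1,\dots,1)=0$.

At each $\mathbf x\in\mathcal T$, choose $\nu\in\{1,2,3\}$ with $\omega_\nu=\omega_{\mathbf x}$. For $w\in W$ and each of the two patches $k\ne\nu$, put $b=b(w_\nu)-b(w_k)$ and

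$$
r_{\mathbf x,k}=\begin{cases}R_k(z_b+L_jb)&\text{if }\{k,\nu\}=\{1,j\},\\ R_kz_b&\text{if }\{k,\nu\}=\{2,3\}.\end{cases}
$$

Here, $z_b$ and $L_jb$ are regarded as elements of $V$ that vanish on all other patches. Let $Tw$ be obtained from $w$ by adding each $r_{\mathbf x,k}$ to $w_k$. We define $E=E_0T$, where $E_0$ is the averaging operator of coefficient scaling.

This is a local scaling. Indeed, all corrections vanish on $RU$, so $ER=\mathrm{Id}$. The correction $r_{\mathbf x,k}$ depends only on $w_k$ and $w_\nu$, and it involves only basis functions held by both $k$ and $\nu$. Finally, $E_0$ only averages copies of the same basis function.

Let $w\in\widetilde W$. The thin vertex constraint implies $b\in Z_{\mathbf x}$. So (8), (11) and (2) give

$$
|b|^2\lesssim\alpha_k^{-1}\|w_k\|^2_{S^{(k)}}+\alpha_\nu^{-1}\|w_\nu\|^2_{S^{(\nu)}}.
$$

Moreover, $\|r_{\mathbf x,k}\|^2_{S^{(k)}}\lesssim\alpha_k\mu_\nu|b|^2$. For $\nu=1$, this follows from Lemma A.2. For $\nu=2$, we use (9) and Lemma A.2, together with the bound

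$$
\sigma_{13}\|z_b\|^2_{L_2(\Gamma^{(1,3)})}\lesssim\sigma_{13}h_1|b|^2\lesssim\mu_2|b|^2
$$

for the remaining penalty term. The case $\nu=3$ is symmetric. Thus

$$
\|r_{\mathbf x,k}\|^2_{S^{(k)}}\lesssim\omega_{\mathbf x}\left(\|w_k\|^2_{S^{(k)}}+\|w_\nu\|^2_{S^{(\nu)}}\right).
$$

Summing over the junctions, we obtain with $\bar\omega=\max_{\mathbf x\in\mathcal T}\omega_{\mathbf x}$ that

$$
\|Tw-w\|_S^2\lesssim\bar\omega\,\|w\|_S^2.
$$

In $Tw$, all three copies of the vertex functions have the coefficients $b(w_\nu)$. The corner values and the coefficients at all other vertices are unchanged. Hence $Tw$ satisfies the fat vertex constraints, and (7) yields

$$
\|w-REw\|_S\le\|w-Tw\|_S+\|(\mathrm{Id}-RE_0)Tw\|_S\lesssim\bar\omega^{1/2}\Lambda\,\|w\|_S .
$$

If $\|w\|_S=0$, it follows that $w\in RU$. Then $w=0$, because the SIPG form is positive definite. So $S$ is positive definite on $\widetilde W$, and (6) completes the proof. ∎

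**Proof of Theorem 4.3.** Let $\zeta$ be the axial variable. For $b\in Z_{\mathbf x}\otimes Y^{(1)}$, define $v(\cdot,\zeta)=v_{b(\zeta)}$. This function belongs to the discrete space because $Y^{(1)}\subset Y^{(2)}\cap Y^{(3)}$. Since $n_\Pi<s_{\mathbf x}\dim Y^{(1)}$, we can choose $b$ with $\pi(v)=0$ and $\int_0^1|b|^2\,\mathrm d\zeta=1$. By (12) and the inverse inequality in $Y^{(1)}$,

$$
d_e^{(k)}(v)\lesssim\alpha_k\int_0^1\left(|b|^2+h_1^2|b'|^2\right)\mathrm d\zeta\lesssim\alpha_k .
$$

So (13) and (14) hold for $v$ and $y_k=EI_kv$, with $e_j$ replaced by $e_j\times(0,1)$.

A patch holds a tensor-product basis function if and only if its cross section holds the planar factor. Hence (15) holds for every $\zeta$. If $h_3<\theta h_1/(2C_1)$, so does the identity $[y_2]=y_2^{(1)}$ on the remote half of $e_3$.

We apply Lemma A.1 on each cross section and integrate over $\zeta$. The integral of the planar form $d_e^{(k)}$ is at most the three-dimensional one. The proof of (16) therefore gives

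$$
\int_0^1|b(y_k(\cdot,\zeta))|_*^2\,\mathrm d\zeta\lesssim\lambda_{\max}/\omega_k\qquad\text{for }k=1,2,3.
$$

With (8) and (15), we obtain $1\lesssim\lambda_{\max}/\omega_{\mathbf x}$. ∎

From now on, all constants are independent of $p$. We put $n=p+1$ and call a spline of degree $p$ with simple knots at the integers a *cardinal spline*. The next lemma provides many cardinal splines that cannot be split stably into a left and a right part with an overlap of $2n$ elements. Its proof adapts the classical logarithmic integral argument for functions supported on a half-line, cf. [12].

**Lemma A.3.** *There are absolute constants $0<\gamma\le\tau<1$, $C>0$ and an integer $N_0\ge2$ with the following property. Let $\mathcal I=(-N_0n,N_0n)$. For every $p\ge1$, there is a space $X$ of cardinal splines with mean zero and support in $\mathcal I$ such that $\dim X>\gamma n$ and*

$$
\left|\int_{\mathcal I}fg\,\mathrm dx\right|\le Ce^{-\tau n}\|f\|_{L_2(\mathcal I)}\|g\|_{L_2(\mathcal I)}
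$$

*for all $f\in X$ and all cardinal splines $g$ on $\mathcal I$ that vanish on $(n,N_0n)$ or on $(-N_0n,-n)$.*

*Proof.* We write $\widehat g(z)=\int g(x)e^{-\mathrm izx}\,\mathrm dx$. The B-spline with knots $0,\dots,n$ has the transform $((1-e^{-\mathrm iz})/(\mathrm iz))^n$. Hence $z^n\widehat g(z)$ is $2\pi$-periodic for every compactly supported cardinal spline $g$. In this proof, $\pi$ denotes the number.

*Step 1: Choice of constants.* Put

$$
\eta=e^{-120\pi},\qquad J_0=\{\xi\in\mathbb R:\bigl||\xi|-\pi\bigr|\le\eta\},\qquad\phi(z)=\frac{\pi\sin^A(z/2)}{z},
$$

where $A\ge2$ is an even integer with $\pi\cos^{A-1}(\eta/2)\le1$. Then $|\phi|\le\frac12$ on $\mathbb R\setminus J_0$. For $|\xi|\ge2\pi$, this is clear. For the remaining $\xi$, it follows from $|\sin(\xi/2)|\le\min\{|\xi|/2,\cos(\eta/2)\}$.

Let $\phi_*=\max_{\mathbb R}|\phi|\ge\phi(\pi)=1$. Choose $\tau\in(0,\eta]$ so small that

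$$
|\phi(\xi-2\mathrm i\tau)|\le e^{\tau}\phi_*\quad\text{on }J_0,\qquad|\phi(\xi-2\mathrm i\tau)|\le e^{-8\tau}\quad\text{on }\mathbb R\setminus J_0.\tag{17}
$$

The first bound can be achieved because $|\sin(\xi/2-\mathrm i\tau)|^2=\sin^2(\xi/2)+\sinh^2\tau$. This identity gives $|\phi(\xi-2\mathrm i\tau)|\le\phi_*e^{A\sinh^2\tau}$ on $J_0$. The second bound can be achieved because $\phi'$ is bounded on horizontal strips.

Let $J_1$ be an interval of length $l\in(0,1]$ on which $|\phi|\ge e^{-\tau}\phi_*$. For $q(\xi)=\sum_{|j|\le r}q_je^{-\mathrm ij\xi}$, put $|q|_1=\sum_j|q_j|$. There is a constant $C_*>1$, depending only on $l$, such that

$$
|q|_1\le C_*^{\,r+1}\|q\|_{L_2(J_1)}.\tag{18}
$$

To see this, apply Lagrange interpolation in the variable $e^{-\mathrm i\xi}$ at points $\xi_0,\dots,\xi_{2r}\in J_1$ with spacing $l/(2r+1)$. We have $|e^{-\mathrm i\xi_a}-e^{-\mathrm i\xi_{a'}}|\ge\frac2\pi|\xi_a-\xi_{a'}|$ and $a!\,(2r-a)!\ge((2r+1)/(2e))^{2r}$. This yields $|q|_1\le(2\pi e/l)^{2r}\sum_a|q(\xi_a)|$. Averaging over the admissible shifts of the points gives (18).

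Finally, put $\gamma=\min\{\tau,\tau/\log C_*\}$, and choose an integer $N_0\ge\max\{A/2+2,\ 1+4/\tau\}$.

*Step 2: The space $X$.* Let $f_0$ be the centered difference of order $(A-1)n$ of the B-spline. It is an even or odd cardinal spline supported in $[-An/2,An/2]$, and its transform is $(2\mathrm i\sin(z/2))^{An}/(\mathrm iz)^n$. We scale it so that $|\widehat f_0|=|\phi|^n$. With $r=\lfloor\gamma n\rfloor$, define

$$
X=\Bigl\{f=\sum_{|j|\le r}q_jf_0(\cdot-j):q_j\in\mathbb R\Bigr\}.
$$

This space has dimension $2r+1>\gamma n$ and is invariant under reflection. Its elements are supported in $[-(N_0-1)n,(N_0-1)n]$. They have mean zero because $\phi(0)=0$. Since $\widehat f=q\widehat f_0$, Plancherel's identity and (18) give

$$
|q|_1\,\phi_*^n\le Ce^{2\tau n}\|f\|_{L_2}.\tag{19}
$$

*Step 3: Splines on a half-line.* Let $g\ne0$ be a real cardinal spline with compact support in $(-\infty,n]$, and put $Q(g)=\int|g(x)|e^{\tau x}\,\mathrm dx$. The entire function

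$$
\Phi(z)=e^{\mathrm inz}\,\widehat g(z+\mathrm i\tau)/Q(g)
$$

satisfies $|\Phi|\le1$ in the closed upper half-plane. For $0\le t\le1$, the periodicity of $z^n\widehat g(z)$ gives

$$
|\Phi(\pi+t)|\le\left|\frac{-\pi+t+\mathrm i\tau}{\pi+t+\mathrm i\tau}\right|^n
=\left(1-\frac{4\pi t}{(\pi+t)^2+\tau^2}\right)^{n/2}\le e^{-nt/3}.
$$

For a bounded analytic function in the half-plane, $\log|\Phi|$ is at most the Poisson integral of its boundary values. For $|\xi-\pi|\le\eta$, we therefore have

$$
\log|\Phi(\xi+\mathrm i\tau)|
\le-\frac{n\tau}{3\pi}\int_\eta^1\frac{t\,\mathrm dt}{(\pi+t-\xi)^2+\tau^2}
\le-\frac{n\tau}{15\pi}\log\frac1\eta=-8\tau n .
$$

Since $g$ is real, the same bound holds for $|\xi+\pi|\le\eta$. Thus

$$
|\widehat g(\xi+2\mathrm i\tau)|\le Q(g)\,e^{-7\tau n}\quad\text{on }J_0,\qquad
|\widehat g(\xi+2\mathrm i\tau)|\le Q(g)\,e^{\tau n}\quad\text{on }\mathbb R.\tag{20}
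$$

For $f\in X$, Plancherel's identity for $fe^{-2\tau x}$ and $ge^{2\tau x}$ gives

$$
\left|\int fg\,\mathrm dx\right|\le|q|_1e^{2\tau n}\int_{\mathbb R}|\phi(\xi-2\mathrm i\tau)|^n\,|\widehat g(\xi+2\mathrm i\tau)|\,\mathrm d\xi .
$$

We insert (17) and (20). On $\mathbb R\setminus J_0$, we retain the integrable factor $|\phi(\xi-2\mathrm i\tau)|^2$ and apply (17) to the other $n-2$ factors. Together with (19), this yields

$$
\left|\int fg\,\mathrm dx\right|\le C|q|_1\phi_*^n\,e^{-4\tau n}Q(g)\le Ce^{-2\tau n}\|f\|_{L_2}\,Q(g).\tag{21}
$$

*Step 4: Localization.* Let $g$ be a cardinal spline on $\mathcal I$ that vanishes on $(n,N_0n)$. By local linear independence, all B-splines that are non-zero on $(n,N_0n)$ have coefficient zero. Let $g_0$ consist of those terms of the B-spline expansion of $g$ whose supports lie in $[-N_0n,n]$. Then $g_0=g$ on $(-(N_0-1)n,N_0n)$, so $\int fg_0=\int fg$ for $f\in X$.

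The coefficient of a B-spline of order $n$ with support $J$ is bounded by $(2n+1)9^{n-1}|J|^{-1/2}\|g\|_{L_2(J)}$, see [19, Theorem 4.41]. Hence $|g_0|\le27^n\|g\|_{L_2(\mathcal I)}$. We use this bound on $(-N_0n,-(N_0-1)n)$ and the Cauchy–Schwarz inequality elsewhere. Since $\tau(N_0-1)\ge4$, we get

$$
Q(g_0)\le\left(n\,27^ne^{-4n}+(2\tau)^{-1/2}e^{\tau n}\right)\|g\|_{L_2(\mathcal I)}\le Ce^{\tau n}\|g\|_{L_2(\mathcal I)}.
$$

Now (21) proves the assertion for $g$. The other case follows by reflection. ∎

We also need a simple extension estimate. Let $z$ be a spline on one side of $\Omega^{(\ell)}$ that vanishes at both ends. On the parameter domain, the combination of the corresponding basis functions of $V^{(\ell)}$ is $z(s)\beta(t)$, where $\beta(t)=\max\{0,1-t/t_1\}^p$ and $t_1$ is the first positive knot. We have $\|\beta\|_{L_2}^2=t_1/(2p+1)$ and $\|\beta'\|_{L_2}^2=p^2/((2p-1)t_1)$. With the inverse inequality $\|z'\|_{L_2}\le Cp^2\widehat h_\ell^{-1}\|z\|_{L_2}$, this gives

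$$
|z|^2_{H^1(\Omega^{(\ell)})}\le Cp^3h_\ell^{-1}\|z\|^2_{L_2(\partial\Omega^{(\ell)})},\tag{22}
$$

where $C$ depends only on $C_1$ and $C_4$. The same computation applies to extruded patches.

**Proof of Theorem 4.4.** In this proof, $C$ depends only on $\delta$. Let $h=2/(2N+1)$. On the lower side of $\Omega^{(1)}$, we use the coordinate $s=x/h+\frac12$. Then the knots are integers and the junction is $s=\frac12$. The interval $\mathcal I$ corresponds to a subset of $(-\rho,\rho)$, where $\rho=(N_0n+\frac12)h\le1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L_2(\mathcal I)$ in the coordinate $s$.

We first show that all $y\in U$ satisfy

$$
\min_{t\in\mathbb R}\|y^{(1)}-t\|^2\le Cp\,\|Ry\|_S^2 .\tag{23}
$$

Extend $y$ into the patches with minimal energy. For $j=2,3$, let $t_j$ be the mean of $y^{(j)}$ over the square of side length $\rho$ in $\Omega^{(j)}$ that has the junction as a corner. The trace and Poincaré inequalities bound the squared $L_2$-norm of $y^{(j)}-t_j$ on the boundary of this square by $C\rho\|Ry\|_S^2$. Here we use $\alpha_2=\alpha_3=1$.

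By (3), the squared $L_2$-norms of the jumps across all three interfaces obey the same bound. The jump across $\Gamma^{(2,3)}$ then gives $|t_2-t_3|^2\le C\|Ry\|_S^2$. The other two jumps give $\|y^{(1)}-t_2\|^2_{L_2(-\rho,\rho)}\le C\rho\|Ry\|_S^2$. Dividing by $h$ yields (23).

Since $n_\Pi\le\gamma p<\dim X$, there is a non-zero $f\in X$ such that $\pi(v)=0$, where $v\in U$ equals $f$ on the lower side of $\Omega^{(1)}$ and vanishes otherwise. By (3) and (22), we have $\|I_kv\|_S^2\le C\alpha_kp^3\|f\|^2$.

Let $f_k$ be the restriction of $(EI_kv)^{(1)}$ to $\mathcal I$. Then $f=f_1+f_2+f_3$, and (4), (6) and (23) give

$$
\min_{t\in\mathbb R}\|f_k-t\|\le Cp^2(\alpha_k\lambda_{\max})^{1/2}\|f\|.\tag{24}
$$

The B-splines of $V^{(1)}$ held by patch $2$ are supported in $s\le n$. Those held by patch $3$ are supported in $s\ge1-n$. By locality, $f_2$ vanishes on $(n,N_0n)$ and $f_3$ vanishes on $(-N_0n,-n)$.

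A function $g$ that vanishes on a quarter of $\mathcal I$ satisfies $\|g\|\le3\min_t\|g-t\|$. So (24) also bounds $\|f_2\|$ and $\|f_3\|$. We use that $f$ has mean zero for the term with $f_1$, and Lemma A.3 for the other two terms. This gives

$$
\|f\|^2=\sum_{k=1}^3(f,f_k)\le Cp^2\lambda_{\max}^{1/2}\left(\alpha_1^{1/2}+e^{-\tau n}\right)\|f\|^2 .
$$

Since $\gamma\le\tau$, the first assertion follows.

Now let $\alpha_1=1$ and use coefficient scaling. Patch $1$ has the weight $\frac13$ for the vertex functions and the weight $\frac12$ for all other basis functions on its lower side. Thus $g=f_1-\frac12f$ is a combination of vertex functions and vanishes on $(n,N_0n)$. From (24) and $\lambda_{\max}\ge1$, we get $\|g\|\le Cp^2\lambda_{\max}^{1/2}\|f\|$. Lemma A.3 now applies to all three terms of $\frac12f=g+f_2+f_3$. Hence $1\le Cp^2\lambda_{\max}^{1/2}e^{-\tau n}$, which proves the second assertion. ∎

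**Proof of Lemma 4.5.** We insert $w=I_kz$ into (5). Put

$$
\mathcal E=\frac{\alpha_k\alpha_\ell}{\alpha_k+\alpha_\ell}\,\sigma_{k\ell}\|z\|^2,
$$

where $\|\cdot\|$ is now the norm of $L_2(\Gamma^{(k,\ell)})$. For $u\in U$ with $g=u^{(\ell)}-u^{(k)}$, the penalty terms of the two patches give

$$
\|w-Ru\|_S^2\ge\tfrac12\sigma_{k\ell}\left(\alpha_k\|z-g\|^2+\alpha_\ell\|g\|^2\right)\ge\tfrac12\mathcal E .
$$

The trace of $z$ vanishes outside $\Gamma^{(k,\ell)}$. So (3) and (22) give $\|I_iz\|_S^2\le Cp\,\alpha_i\sigma_{k\ell}\|z\|^2$ for $i=k,\ell$. For coefficient scaling, it follows that

$$
\|Pw\|_S^2=\frac{\alpha_\ell^2\,\|I_kz\|_S^2+\alpha_k^2\,\|I_\ell z\|_S^2}{(\alpha_k+\alpha_\ell)^2}\le Cp\,\mathcal E .
$$

By its minimizing property, deluxe scaling does not give a larger value. Hence the quotient (5) is at most $2Cp$. ∎
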